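# Nash equilibrium seeking over unknown directed networks with polynomially optimal communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Nash equilibrium seeking over a directed network where each of $N$ agents broadcasts one bit per round and does not know who receives it. Each agent interacts reciprocally with a few competitors, located anywhere in the network. We design one algorithm that has no global knowledge of the graph and is competitive on every instance. Suppose that some protocol, tailored to a given network and interaction pattern, attains constant accuracy in $T^\star$ rounds. Then our algorithm attains accuracy $\varepsilon$ in $(T^\star)^{O(1)}N^{o(1)}\log(1/\varepsilon)$ rounds, for strongly monotone games with bounded condition number. In particular, $N^{o(1)}\log(1/\varepsilon)$ bits per agent suffice on every directed vertex expander, however unbalanced. Reciprocity is essential: without it, ignorance of the network can cost a factor $\Omega(N)$.

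## I. Introduction

Many engineering systems, from power markets to wireless networks, consist of selfish agents with coupled objectives. When no coordinator is available, a Nash equilibrium (NE) must be computed by peer-to-peer communication, although an agent's cost may depend on agents that it cannot hear. The usual remedy in this *partial-decision information* scenario is to estimate the missing data by consensus [2], [3].

Directed networks are especially difficult, because an agent may not know its receivers. Bianchi and Grammatico [1] obtained linear convergence in this setting by means of the Perron–Frobenius (PF) eigenvector of the weight matrix. They treat first a known network, and then an unknown one, where the eigenvector is computed online. Later works obtained network-independent step sizes for diagonally dominant games [4], exact optimization over time-varying broadcast networks [5], and low bit rates [6].

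These schemes maintain vectors of dimension at least $N$ at every agent. With bounded in-degrees, merely receiving such a vector takes $\Omega(N)$ rounds. Sparsity of the game can remove this burden, but the available methods need a network matched to the game [7], or estimation subgraphs designed from the topology [8]. We ask whether the economy of the best design for a known network can be retained when the network is unknown.

For *undirected* networks, related questions are well understood. Routing on expanders takes $N^{o(1)}$ rounds [9]–[11]. Haeupler, Räcke and Ghaffari [12], in the work closest to ours, route on any undirected graph in time polynomial in the optimum, up to a factor $N^{o(1)}$; corresponding lower bounds are in [13]. These algorithms send feedback backwards along links. On digraphs this is impossible, and even counting the nodes can require $\Omega(N)$ bits per node at diameter two [14].

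*Contribution:* To our knowledge, we give the first NE seeking algorithm for unknown digraphs whose communication is competitive with that of the best protocol for each given network.

- We characterize, up to a polynomial and logarithmic factors, the number of rounds needed when the network is known. The lower bound covers arbitrary protocols (§III-A).
- We match this number, up to a polynomial and a factor $N^{o(1)}$, when the network is unknown. The main step is a routing theorem for digraphs, in which the agents build the missing feedback channel themselves. We also show that the result fails for one-way interactions (§III-B).
- On vertex expanders, we solve sparse and aggregative games with $N^{o(1)}\log(1/\varepsilon)$ bits per agent, with no dependence on any weight matrix or PF eigenvector (§IV).

*Basic notation:* Logarithms are in base 2, and constants in $O(\cdot)$ are absolute. $C$ is a large constant. An event holds *with high probability* (w.h.p.) if it fails with probability at most $N^{-c}$, where $c$ can be made arbitrarily large by increasing $C$.

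## II. Mathematical setup

### A. The game

Agent $i\in\mathcal I=\{1,\dots,N\}$ chooses $x_i\in\Omega_i$ to minimize $J_i(x_i,x_{-i})$. Let $F(x)=\operatorname{col}((\nabla_{x_i}J_i(x))_{i\in\mathcal I})$ be the pseudo-gradient.

**Standing Assumption 1.** Each $\Omega_i\subseteq[-1,1]^{n_i}$ is nonempty, closed and convex, with $n_i\le d$. Each $J_i$ is convex and continuously differentiable in $x_i$. The mapping $F$ is $\mu$-strongly monotone and $\ell$-Lipschitz on $\mathbb R^n$, where $n=\sum_i n_i$. □

We write $\kappa=\ell/\mu$ and $\Omega=\prod_i\Omega_i$. There is a unique NE $x^*$, and $x^*=\operatorname{proj}_\Omega(x^*-\alpha F(x^*))$ for all $\alpha>0$ [15].

**Standing Assumption 2.** There is a nonempty set $\mathcal P$ of unordered pairs of agents, the *interaction pattern*, such that each agent belongs to at most $d$ pairs. The cost $J_i$ depends only on $x_i$ and on the $x_j$ with $\{i,j\}\in\mathcal P$. We call such $j$ the *partners* of $i$. □

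### B. Network communication

The agents communicate over a fixed, strongly connected digraph $\mathcal G$ with self-loops, unrelated to $\mathcal P$. In each synchronous round, every agent broadcasts one bit and receives separately the bit of each in-neighbor. The number of rounds is thus also the number of bits sent per agent. Local computation and private random bits are free.

We denote by $\operatorname{dist}(u,v)$ the least number of hops in which information can travel from $u$ to $v$.

### C. Partial-decision information scenario

Agent $i$ knows $J_i$, $\Omega_i$, its index, those of its partners and in-neighbors, and $N,d,\mu,\ell$. A protocol *attains accuracy $\varepsilon$* if each agent outputs $x_i$ with $\|x_i-x_i^*\|\le\varepsilon$. Our benchmark has much more knowledge.

**Definition 1.** $T^\star=T^\star(\mathcal G,\mathcal P)$ is the least number of rounds in which some protocol, designed for $(\mathcal G,\mathcal P)$ and allowed shared randomness, attains accuracy $1/4$ with probability at least $2/3$ in every admissible game with $\mu=1$, $\ell=3$. □

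**Definition 2.** $h^\star$ is the least $h$ such that each pair of $\mathcal P$ can be assigned a closed directed walk through both its agents, of length at most $h$, with every agent lying on at most $h$ of these walks. □

Note that $h^\star\le N^2$.

## III. Fully-distributed Nash equilibrium seeking

The outer iteration is a pseudo-gradient method with differential quantization, as in [16]. Let $\alpha=\mu/\ell^2$ and $\omega=1-1/(4\kappa^2)$. Let $\Delta_k$ be the largest power of two not exceeding $\omega^k/(2\kappa)$.

> **Algorithm 1.** Set $x_i^0\in\Omega_i$ and $\hat x^{-1}=0$. For $k=0,1,\dots$, each agent $i$:
> 1. rounds $x_i^k$ to $\hat x_i^k\in\Delta_k\mathbb Z^{n_i}$;
> 2. sends the integer vector $(\hat x_i^k-\hat x_i^{k-1})/\Delta_k$ to its partners;
> 3. sets $x_i^{k+1}=\operatorname{proj}_{\Omega_i}(x_i^k-\alpha\nabla_{x_i}J_i(\hat x^k))$.

**Lemma 1.** For all $k$, $\|x^k-x^*\|\le2\sqrt n\,\omega^k$, and each message has $O(d\log(\kappa Nd))$ bits. □

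The difficulty lies in Step 2, since partners need not be neighbors.

### A. Case 1: Known network

**Theorem 1.** $T^\star=O\big(d\,(h^\star)^2\log^2(Nd)\big)$ and $h^\star=O\big(d\,(T^\star)^2\log^3N\big)$. □

Thus any fast protocol, whatever coding it uses, implies that short closed walks with little overlap exist. It remains to find comparable routes without knowing $\mathcal G$.

### B. Case 2: Unknown network

**Theorem 2 (routing).** There is a protocol with a parameter $h\le2N^2$, lasting $(dh)^{O(1)}2^{O(\log^{2/3}N)}$ rounds per message bit, with the following properties w.h.p. No message is altered or misdelivered. If $h\ge h^\star$, every agent delivers a message to each of its partners. The routes do not depend on the contents of the messages. □

**Theorem 3 (main result).** There is an algorithm, using only $\varepsilon\in(0,1)$ and the local knowledge in §II-C, that on every $(\mathcal G,\mathcal P)$ attains accuracy $\varepsilon$ w.h.p. within

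$$
(dT^\star)^{O(1)}\;2^{O(\log^{2/3}N)}\;\kappa^2\log(2\kappa)\,\log(2/\varepsilon) \tag{1}
$$

rounds. The same bound holds with $h^\star$ in place of $T^\star$. □

*Proof.* For each power of two $h\le2N^2$, run a separate copy of Algorithm 1 for $\lceil4\kappa^2\ln(2\sqrt{Nd}/\varepsilon)\rceil$ iterations. The $O(\log N)$ copies share the rounds. Each copy implements Step 2 by Theorem 2 and reuses the same random bits at every iteration, so a routing that succeeds once always succeeds.

An agent that misses a message in some copy stops producing iterates there, but keeps relaying. By induction, every iterate that is computed is the correct one. Each agent outputs its first completed result. The copy with $h^\star\le h<2h^\star$ completes at all agents, so Lemma 1 and Theorem 1 give (1). ∎

Hence, for bounded $d$ and $\kappa$, $N^{o(1)}$ bits per agent suffice without knowledge of the network whenever they suffice with it. This conclusion needs the pairs of $\mathcal P$ to be unordered.

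**Proposition 1.** There are networks and games with one-way dependence for which accuracy $1/4$ takes $O(1)$ rounds if the network is known, and $\Omega(N)$ rounds otherwise. □

In the rest of this section we prove Theorem 2.

#### 1) Conventions

Let each agent simulate $\min\{d,N\}$ copies of itself, with the same links, and assign a different copy to each of its pairs. This costs a factor at most $d$ and makes the pairs disjoint. We call their ends *terminals*. From now on, $N$ is any sufficiently large upper bound on the number of nodes. Put

$$\beta=2^{\lceil\log^{2/3}N\rceil},\qquad s=\lceil\log^{1/3}N\rceil .$$

Then $\beta^s\ge N$ and $2^{s^2}=\beta^{O(1)}$. A quantity is *small* if it is at most $(h\beta)^{O(1)}$. All procedures follow a fixed timetable determined by $N$ and $h$.

A *team* is a set of nodes that can perform the following operation in a small number of rounds. Each member submits a small number of (key, value) records of small length. Each record is returned with its rank among the records with the same key, and with the number, sum and minimum of their values. A team can therefore count, sort, and pass messages between its members.

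A *core* is a set of $2^j$ nodes, labelled by $\{0,1\}^j$, that can send a bit across all directed edges of this hypercube in a small number of rounds, called its *step time*. A core is a team, because sorting and segmented prefix computations on a hypercube take $O(\log^2N)$ exchanges of one record per edge [19]. A single node is a core.

#### 2) Finding walks with the help of a team

A *$\lambda$-walk* is a directed walk $(v_0,\dots,v_{2\lambda})$, possibly using self-loops. It has start $v_0$, midpoint $v_\lambda$ and end $v_{2\lambda}$. Its *sites* are the pairs $(v_t,t)$.

**Lemma 2.** Let $A,B$ be subsets of a team, let each node know whether it belongs to a set $U$, and let $\lambda$ be small. In a small number of rounds, the nodes can build w.h.p. a maximal family of site-disjoint $\lambda$-walks with start in $A$, midpoint in $U$ and end in $B$. Each walk is known to all its nodes. □

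A *run* builds $K$ such families in succession, where $K$ is small and fixed below. There are two kinds of runs.

- $\mathrm{Recruit}(X,U,\lambda)$ has $A=B=X$. Used midpoints are removed from $U$ and are called *recruits*.
- $\mathrm{Match}(A,B,\lambda)$ has unrestricted midpoints. Used starts and ends are removed from $A$ and $B$.

The *blocker* $Z$ of a run is the set of nodes on its smallest family. Runs have two properties.

**(R1)** By maximality, $Z$ meets every $\lambda$-walk that is still admissible when the run ends. If the run has $w$ walks in total, then $|Z|\le(2\lambda+1)w/K$.

**(R2)** One bit can be sent along all walks of a run, or along their halves, in $2\lambda K$ rounds. Hence the team can notify the nodes of $Z$. Moreover, a team together with its recruits is again a team: a recruit submits records through the end of its walk, and gets the answers through the start.

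Each recruitment slows the team down. The next lemma prevents these losses from accumulating.

**Lemma 3.** There is $\delta\in(0,1]$, independent of $h$ and with $1/\delta=\beta^{O(1)}$, such that the following holds. Let $Y$ consist of $2m$ members of a team, with $m$ a power of two, and let $\lambda$ be small. There is a procedure of small duration that makes runs $\mathrm{Match}(A,Y\setminus A,\lambda)$ with $A\subset Y$, $|A|=m$. It aborts if a run leaves at least $\delta m$ starts unused. W.h.p., it either aborts or turns $m$ nodes of $Y$ into a core with step time $\lambda K\beta^{O(1)}$, regardless of the speed of the original team. □

#### 3) The protocol

Searches started by many terminals would interfere. We therefore let only a sparse random set of terminals search, and raise its density gradually. Each of them grows a core from random samples of the terminals. The core either serves the nearby pairs or meets a bottleneck that is cheap to delete. In both cases, interference decreases.

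Set $\gamma=\delta/(16\beta^2)$ and $\Gamma=\lceil C\beta\gamma^{-2}\log N\rceil$. Let $R_s$ be the least power of two that is at least $8hs\Gamma$, and let

$$R_j=2^{2s+5}R_{j+1}\quad(0\le j<s),\qquad K=32hs\Gamma R_0 .$$

The numbers $\Gamma$, $R_j$ and $K$ are small. The protocol consists of $\lceil C\log N\rceil$ *epochs*. An epoch maintains a shrinking subgraph $H$ and a shrinking set of *active* terminals. All communication and distances refer to $H$. Let

$$\mathcal B_\rho(v)=\{\text{active terminals }u:\operatorname{dist}(u,v)\le\rho\}.$$

> **Algorithm 2 (one epoch).** Set $H=\mathcal G$, and activate the ends of all pairs not yet served. For $j=0,\dots,s-1$, put $\nu=\beta^{s-j}$, $R=R_j$, $r=R_{j+1}$, and repeat the following *step* $\Gamma$ times.
>
> (a) Each active terminal becomes a *center* with probability $1/\nu$. A center $c$ draws a uniform radius in $\{r+1,\dots,2r\}$ and marks all $v$ with $\operatorname{dist}(c,v)$ at most this radius.
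>
> (b) Each active terminal becomes a *pivot* with probability $1/\nu$. Each node $v$ joins the *region* of the least-indexed pivot in $\mathcal B_{R/4}(v)$, if any. Each pivot $p$ that is the least-indexed one in $\mathcal B_{R/2}(p)$ executes Algorithm 3 inside its region.
>
> (c) Delete from $H$ all links from unmarked to marked nodes, and all reported blockers. Deactivate all deleted or reported terminals. Erase the marks.

Marks and regions are computed by flooding a maximum or a minimum. A link is deleted by its receiver, which simply ignores it. Regions are disjoint, so they operate in parallel.

> **Algorithm 3 (pivot $p$).** Set $X=\{p\}$. Let $\rho_i=2\cdot4^ir$ and $M_i=\min\{\nu,16\beta^{i+1}\}$. For stages $i=1,2,\dots$:
> 1. Each active terminal joins $U_i$ independently with probability $M_i/\nu$. Run $\mathrm{Recruit}(X,U_i,\rho_i/2)$.
> 2. If $M_i=\nu$, let $Y$ be the set of recruits and run $\mathrm{Recruit}(Y,U_i\setminus Y,\rho_i)$. Each pair with both ends recruited in these two runs exchanges its messages through the team, and is *served*. Report both blockers and the terminals $Y$. Stop.
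> 3. If there are fewer than $2\beta^i$ recruits, report the blocker and stop.
> 4. Apply Lemma 3 to $2\beta^i$ recruits, with $\lambda=\rho_i$. If it aborts, report the blocker of the offending run and stop. Otherwise, let $X$ be the new core, of size $\beta^i$.

There are at most $s$ stages. Every team used is at most two recruitments away from a core with step time $R_0K\beta^{O(1)}$. Hence an epoch has small duration.

#### 4) Analysis

Call $u$ *$\rho$-close to $p$* if $\operatorname{dist}(p,u)$ and $\operatorname{dist}(u,p)$ are both at most $\rho$. By induction, the recruits in line 1 of stage $i$ are $\rho_i$-close to $p$. So every walk of $H$ admissible for a run of $p$ consists of nodes that are $3\rho_s$-close to $p$, and $3\rho_s\le R/4$.

All such nodes $u$ lie in the region of $p$, since $p\in\mathcal B_{R/4}(u)\subseteq\mathcal B_{R/2}(p)$. Therefore (R1) holds for walks in the whole of $H$.

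**Lemma 4.** W.h.p., for $j=0,\dots,s$, after the first $j$ levels of an epoch,

$$|\mathcal B_{R_j}(v)|\le\beta^{s-j}\quad\text{for every node }v\text{ of }H. \tag{2}$$
□

*Proof of Theorem 2.* Messages are handled only in line 2 of Algorithm 3, and they influence nothing else. Lemmas 2–4 hold for every $h$. It remains to prove delivery when $h\ge h^\star$.

Fix closed walks as in Definition 2, and consider an epoch that starts with $g$ unserved pairs. Call a pair *damaged* once a node or link of its walk has been deleted.

*Every undamaged pair is served.* By (2) with $j=s$, and since $R_s\ge h$, its two ends cannot both be active when the epoch ends. Consider the first step at which one end, say $a$, is reported in a set $Y$. The other end $b$ is then active. If $b\notin Y$, the closed walk, padded with self-loops, is a $\rho_i$-walk from $a$ through $b$ to $a$. It avoids the blocker of the second run, because that blocker is deleted. By (R1), $b$ is recruited, and the pair is served.

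*Few pairs are damaged.* Fix a step, and assume (2) for its level. An undamaged walk $\mathcal C$ gets both marked and unmarked nodes only if some center $c$ has its radius in $[\operatorname{dist}(c,\mathcal C),\operatorname{dist}(c,\mathcal C)+h)$. Such a $c$ lies in $\mathcal B_R(v)$ for any fixed $v\in\mathcal C$. This event thus has probability at most $\nu\cdot\nu^{-1}\cdot h/r$.

The expected number of pivots is at most $2g/\nu$. Each run has at most $\nu$ walks, because its midpoints or its starts are distinct members of $\mathcal B_R(p)$. By (R1), each pivot deletes at most $2R\nu/K$ nodes. Each deleted node damages at most $h$ pairs.

Over the $s\Gamma$ steps, the expected number of damaged pairs is therefore at most

$$s\Gamma\Big(\frac{h}{R_s}+\frac{4hR_0}{K}\Big)g\le\frac g4 .$$

Allowing for the failure probabilities of the lemmas, each epoch at least halves the expected number of unserved pairs. After $\lceil C\log N\rceil$ epochs, none remains w.h.p. ∎

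## IV. Example: Nash–Cournot games on expanders

For $\emptyset\ne\mathcal S\subsetneq\mathcal I$, let $\partial\mathcal S$ be the set of agents outside $\mathcal S$ that hear some agent of $\mathcal S$. The *vertex expansion* of $\mathcal G$ is

$$\varphi=\min_{\mathcal S}\frac{|\partial\mathcal S|}{\min\{|\mathcal S|,N-|\mathcal S|\}}\in(0,1].$$

**Corollary 1.** For every pattern, $h^\star\le(d\varphi^{-1}\log 2N)^{O(1)}$. Hence (1) holds with $1/\varphi$ in place of $T^\star$. This remains true if the costs also depend on an aggregate $\sum_jA_jx_j$, where each $A_j$ is a private $0$–$1$ matrix with at most $d$ rows. □

The Cournot model in [1, §IV] has this form, with one row per market. If $d$, $\kappa$ and $1/\varphi$ are $N^{o(1)}$, each firm sends $N^{o(1)}\log(2/\varepsilon)$ bits in total. For fixed accuracy and large $N$, this is less than it sends in a single iteration of the algorithms in [1].

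## V. Conclusion

For sparse reciprocal games, ignorance of a directed network costs at most a polynomial and a factor $N^{o(1)}$, on every instance. The result concerns asymptotic complexity: the exponents are large and have not been optimized. It remains open whether the dependence on $T^\star$ can be made nearly linear, and what is possible on time-varying networks.

## Appendix

### 1) Proof of Lemma 1

The map $x\mapsto x-\alpha F(x)$ has Lipschitz constant at most $\sqrt{1-\kappa^{-2}}$, and $\|\hat x^k-x^k\|\le\sqrt n\Delta_k$. Hence

$$\|x^{k+1}-x^*\|\le\Big(1-\frac1{2\kappa^2}\Big)\|x^k-x^*\|+\frac{\sqrt n\,\omega^k}{2\kappa^2},$$

and the first claim follows by induction. The grids are nested and $\Delta_k\ge\omega^k/(4\kappa)$. So the transmitted entries are integers of size $O(\kappa\sqrt n)$. ∎

### 2) Proof of Theorem 1

Shorten each closed walk in Definition 2 to two simple paths. Advancing one bit by one hop on all paths takes at most $2h^\star$ rounds. The first bound then follows from Lemma 1.

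For the second bound we combine directed region growing [17] with successive decoding across a cut [18]. Put $T=T^\star$, $l=\lceil\log N\rceil$ and $\rho=4l^2T$. Take $g$ disjoint pairs of $\mathcal P$. Choose a maximal family of node-disjoint closed walks of length at most $4\rho$, each containing one of these pairs. Let $Z$ be its node set, and measure distances in $\mathcal G-Z$.

Let $g_0\ge g-|Z|$ be the number of pairs avoiding $Z$. By maximality, each of them has distance greater than $2\rho$ in some direction.

*Ordering.* We split the $2g_0$ ends recursively. Suppose that the current set $X$ contains a pair with $\operatorname{dist}(a,b)>2\rho$. The out-ball of $a$ and the in-ball of $b$ of radius $\rho$ are disjoint, so one of them contains at most half of $X$.

If it is the out-ball, let $X_t=\{u\in X:\operatorname{dist}(a,u)\le tT\}$. Since $(1+\frac1{4l})^{4l^2}\ge N$, some $t<4l^2$ has $|X_{t+1}|\le(1+\frac1{4l})|X_t|$. Discard $X_{t+1}\setminus X_t$, place $X_t$ after $X\setminus X_{t+1}$, and recurse on both. The in-ball is treated symmetrically, and is placed first.

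Charge the discarded nodes to $X_t$. Each node is charged at most $l$ times, so at most $g_0/2$ nodes are discarded. Thus $g'\ge g_0/2$ pairs survive, and their ends form ordered groups such that:

- no group contains a pair;
- $\operatorname{dist}(u,v)>T$ whenever $u$ is in a later group than $v$.

*Decoding.* In each surviving pair, call the later end $a$ and the earlier end $b$. On $[-1,1]$, let

$$J_a=x_a\big(x_a+x_b-\tfrac32\theta_a\big),\qquad J_b=x_b(x_a+x_b),$$

with independent uniform private signs $\theta_a$. All other agents have $J_i=x_i^2$. These games are admissible with $\mu=1$, $\ell=3$, and $x_b^*=-\theta_a/2$. So accuracy $1/4$ reveals $\theta_a$ to $b$.

Fix the random bits so that the protocol succeeds on at least $2/3$ of the sign vectors. The output of $b$ is determined by the $T|Z|$ bits broadcast by $Z$ and by the signs $\theta_{a'}$ with $\operatorname{dist}(a',b)\le T$. Such an $a'$ is in a group no later than that of $b$, so its partner $b'$ is in a strictly earlier group.

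By induction over the groups, the bits of $Z$ determine every successful sign vector. Hence $2^{T|Z|}\ge\frac23\,2^{g'}$, and so $T|Z|\ge g'$. This gives $|Z|\ge g/(3T)$.

The family therefore covers at least $g/(12T\rho)$ pairs. Repeating on the remaining pairs, $O(T\rho\log N)$ families cover any set of disjoint pairs. Finally, $\mathcal P$ splits into at most $2d$ such sets. ∎

### 3) Proof of Proposition 1

Take sources $a_i$, relays $v_i$ and listeners $b_i$, for $i\le m$, and one hub. Every relay hears all sources. Listener $b_i$ hears only $v_{\pi(i)}$, for a permutation $\pi$. The hub hears all listeners, and all sources hear the hub.

Let $J_{a_i}=(x_{a_i}-\theta_i)^2$ with a private sign $\theta_i$, and $J_{b_i}=(x_{b_i}-x_{a_i})^2$. Every other agent minimizes the square of its own strategy. If $\pi$ is known, two rounds suffice.

Now let $\pi$ and $\theta$ be uniform, and fix the random bits of a $T$-round protocol. Given a candidate transcript $z$ of the hub, the transcript of relay $v_j$ depends only on $\theta$. List the signs that $b_1,\dots,b_m$ would infer if attached to $v_j$. This list takes at most $2^T$ values. By Hoeffding's inequality, except with probability $m4^Te^{-m/8}$, it agrees with $\theta$ in at most $3m/4$ places for all $j$ and $z$.

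For such a $\theta$ and a fixed $z$, expose the listeners of $\lfloor m/8\rfloor$ relays one at a time. Each is correct with conditional probability at most $6/7$. The success probability is thus at most $m4^Te^{-m/8}+2^T(6/7)^{\lfloor m/8\rfloor}$. To reach $2/3$, we need $T=\Omega(m)$. ∎

### 4) Proof of Lemma 2

We sample walks by counting them, as in [20], [21], and let the team replace the backward pass. Let $L=2\lambda+1$. An admissible walk is *free* if it shares no site with the walks accepted so far. The *traffic* of a site is the number of free walks through it.

A threshold $\Theta$ starts at $2^{L\lceil\log N\rceil}$ and is halved down to $1$. For each value, we repeat the following trial $\lceil CL\log N\rceil$ times.

1. For $t=0,\dots,2\lambda$, each node $v$ computes, from the values of its in-neighbors, the number $f(v,t)$ of admissible partial walks that reach $(v,t)$ through unused sites. If $t>0$ and $f(v,t)>0$, it independently picks an in-neighbor $u$ as parent, with probability proportional to $f(u,t-1)$. It broadcasts $f(v,t)$ and the partial walk defined by the parents.
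2. Each $v\in B$ *proposes* its walk with probability $\min\{1,f(v,2\lambda)/(2L\Theta)\}$.
3. The team hands to each start one of the proposed walks beginning there, if any. These walks are accepted, and announced along themselves.

Two proposed walks that share a site have the same start. Hence the accepted walks are site-disjoint, and the announcements do not collide. All messages have $O(L\log N)$ bits, so the total duration is small.

Suppose that all traffics are at most $\Theta$. Then each free walk $w$ is proposed with probability $1/(2L\Theta)$. Condition on this event. The parent chain of any other end uses only sites outside $w$ until it first meets $w$, so its probability of meeting $w$ is unchanged. At most $L\Theta$ free walks meet $w$. Hence some other proposed walk meets $w$ with probability at most $1/2$, and $w$ is accepted with probability at least $1/(4L\Theta)$.

Acceptances of different walks through one site are mutually exclusive. A site with traffic above $\Theta/2$ is therefore used in a trial with probability at least $1/(8L)$. W.h.p., all traffics are at most $\Theta/2$ when the threshold is halved. After $\Theta=1$, no free walk remains. ∎

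### 5) Proof of Lemma 3

Put $M=2m$, and label $Y$ by strings of $\log M$ bits. The given team does all the bookkeeping below.

*Mixing.* This part is the cut-matching game [22], [23]. We build permutations $\pi_1,\dots,\pi_\tau$ of $Y$, with $\tau=\lceil C\log^2N\rceil$, and doubly stochastic matrices $W_t$. Their rows are given by $W_0=I$ and

$$w_u^t=\tfrac12\big(w_u^{t-1}+w_{\pi_t(u)}^{t-1}\big).$$

To define $\pi_t$, draw a vector $\xi$ of independent uniform signs, and compute $y=W_{t-1}\xi$ by this recursion. Let $A$ be the half of $Y$ with the smallest entries $y_u$. Run $\mathrm{Match}$ from $A$ to $Y\setminus A$, and from $Y\setminus A$ to $A$. Each walk defines a *real arc* $u\to\pi_t(u)$. Complete both matchings arbitrarily by *virtual arcs*. Unless the procedure aborts, there are at most $\tau\delta M$ virtual arcs.

Let $\Psi_t=\sum_u\|w_u^t-\mathbf 1/M\|^2$. By the parallelogram law,

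$$\Psi_{t-1}-\Psi_t=\tfrac14\sum_u\|w_u^{t-1}-w_{\pi_t(u)}^{t-1}\|^2 .$$

Let $V=\sum_u(y_u-\bar y)^2$, with $\bar y$ the mean of $y$. Given the past, $\mathbb EV=\Psi_{t-1}$, and always $V\le M\Psi_{t-1}$. Since $\pi_t$ exchanges the two sides of a median, $\sum_u(y_u-y_{\pi_t(u)})^2\ge2V$.

By Hoeffding's inequality, except with probability $N^{-2}$, all $u,v$ satisfy $(y_u-y_v)^2\le8\ln N\,\|w^{t-1}_u-w^{t-1}_v\|^2$. The expected decrease of $\Psi$ is thus at least $\Psi_{t-1}/(32\ln N)$. W.h.p., the procedure aborts or every row of $W_\tau$ is within $N^{-c}$ of uniform in total variation, with $c$ as large as needed.

A *jump* from $u$ applies each of $\pi_\tau,\dots,\pi_1$ in turn with probability $1/2$. Its end has law $w_u^\tau$. Every node draws

$$S=5^s\lceil\log N\rceil\,q_0$$

independent jumps, where $q_0=\lceil C\beta\log N\rceil$. By double stochasticity and Chernoff's bound, w.h.p. each arc is used by at most $2S$ jumps. By coupling, we may treat the ends of all jumps as independent and uniform. Set $\delta=1/(16S\tau)$.

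*Prescribing the ends.* We concatenate jumps in the manner of the sieve in [24]; see also [10]. A *$j$-cell* is a class of labels with the same first $\min\{j\log\beta,\log M\}$ bits. The only $0$-cell is $Y$, and $s$-cells are singletons. A list of (origin, target) requests is *$q$-regular* if each node occurs $q$ times in each role.

We claim the following for every $q$-regular list with $q\ge q_0$. From $5^jq$ jumps per node, each used at most once, we can give each request a route of $2^j$ jumps from its origin. Up to a negligible error in total variation, the ends of these routes are independent and uniform in the $j$-cells of their targets.

For $j=0$ this is immediate. To pass to $j+1$, add $4q$ *loop requests* $(u,u)$ at each node, and apply the claim to the resulting $5q$-regular list. Let each $j$-cell contain $\beta'\le\beta$ cells of the next level. Fix a node $u$ and a $(j+1)$-cell $E$ inside its $j$-cell. Two binomial counts arise:

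- original routes with target in $E$ that end at $u$, with mean $q/\beta'$;
- loop routes from $u$ that end in $E$, with mean $4q/\beta'$.

W.h.p., the first is at most $2q/\beta'$ and the second at least $2q/\beta'$, for all $u$ and $E$. Append to each original route a distinct loop route of the corresponding kind. The team does this by ranking the routes, by request index, under the key $(u,E)$. This choice looks only at the cells in which loop routes end. Given these cells, their ends are independent and uniform within them, which proves the claim.

Apply the claim with $j=s$ to the directed edges of the hypercube on $Y$, each repeated $q_0$ times. Keep one route per edge, and call the edge *broken* if its route uses a virtual arc. At most $2S\tau\delta M=M/8$ edges are broken.

*Avoiding broken edges.* Join any two labels by the path that corrects their bits from left to right. Each directed edge lies on $M/2$ of these $M^2$ paths, so at most $M^2/16$ paths are broken. Call $u$ *good* if at most $M/4$ paths from $u$, and at most $M/4$ paths to $u$, are broken. At least $M/2$ nodes are good. The team identifies them by counting unbroken paths one coordinate at a time, and labels $m$ of them as a new hypercube.

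For each new edge $(u,u')$, try $\lceil C\log N\rceil$ uniform intermediate nodes $v$, as in [25]. Each path $u\to v\to u'$ is unbroken with probability at least $1/2$. W.h.p., some trial succeeds for every new edge. Each old edge carries $O(\log^2N)$ trial paths in expectation, and also w.h.p. by Chernoff's bound.

Every new edge now has a route of $\beta^{O(1)}$ real arcs, and each arc is used $\beta^{O(1)}$ times. The origin stores the list of permutations to apply, and its packets carry this list. By (R2), a step of the new hypercube takes $\lambda K\beta^{O(1)}$ rounds, without any use of the original team. ∎

### 6) Proof of Lemma 4

For $j=0$, (2) holds since $\beta^s\ge N$. Assume it for some $j<s$, and fix a node $v$. Define

$$\Phi=|\mathcal B_R(v)|^2+\sum_{t=0}^{\lceil\log N\rceil}\#\{(a,b)\in\mathcal B_R(v)^2:\operatorname{dist}(a,b)\le2^t\},$$

with $\Phi=0$ once $v$ is deleted. Larger powers of two would give the same condition as the last one. The potential $\Phi$ never increases, and $\Phi=O(\nu^2\log N)$.

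We show that, if $|\mathcal B_r(v)|>\nu/\beta$ at the start of a step, then $\Phi$ drops by at least $(\gamma\nu/6)^2$ with probability $\Omega(1/\beta)$. Only $O(\gamma^{-2}\log N)$ such drops are possible, so the lemma follows from the choice of $\Gamma$. Write $\mathcal B=\mathcal B_r(v)$. Note that removing $\nu/(8\beta)$ terminals from $\mathcal B_R(v)$ produces such a drop.

*Case 1: at least a quarter of the pairs $(a,b)\in\mathcal B^2$ have $\operatorname{dist}(a,b)>2r$.* Then at least $|\mathcal B|/8$ terminals $a$ have at least $|\mathcal B|/8$ such $b$. With probability at least $|\mathcal B|/(8e\nu)$, one of these $a$ is the only center in $\mathcal B_R(v)$.

In that event $v$ is marked. The corresponding $b$ are not, since a center marking $b$ would lie in $\mathcal B_{3r}(v)$. After (c), none of them can reach $v$, which gives the drop.

*Case 2: otherwise.* More than half of the pairs in $\mathcal B^2$ are within distance $2r$ in both directions. So for at least $|\mathcal B|/4$ terminals $p\in\mathcal B$, the set $D$ of members of $\mathcal B$ that are $2r$-close to $p$ has $|D|\ge\nu/(4\beta)$.

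With probability at least $|\mathcal B|/(4e\nu)$, one of these $p$ is the only pivot in $\mathcal B_R(v)$. It then executes Algorithm 3, because $\mathcal B_{R/2}(p)\subseteq\mathcal B_R(v)$. Condition on this event. W.h.p., $|U_i\cap D|\ge3\beta^i$ whenever $M_i<\nu$, since the mean is at least $4\beta^i$.

Let $i$ be the stage at which $p$ stops. If it stops in line 2 with half of $D$ in $Y$, these terminals are deactivated and we are done.

In all other cases, we find a reported blocker $Z$, a power of two $\lambda$, and sets $A,B\subseteq\mathcal B_R(v)$ with

$$|Z|\le RM_i/K,\qquad |A|,|B|\ge\gamma M_i,\qquad A\times B\subseteq E_{Z,\lambda}, \tag{3}$$

where

$$E_{Z,\lambda}=\{(a,b)\in\mathcal B_R(v)^2:\operatorname{dist}_H(a,b)\le\lambda<\operatorname{dist}_{H-Z}(a,b)\}.$$

Distances to or from deleted nodes are infinite.

- *Stop in line 2 or 3.* The run in line 1 has at most $M_i$ walks. It leaves unrecruited at least $|D|/2$, respectively $\beta^i$, members of $U_i\cap D$. In $H$, each of them is within distance $\lambda=\rho_i/2$ of every node of $X$, in both directions. By (R1), in $H-Z$ each is either farther than $\lambda$ from all of $X$, or cannot reach $X$ within $\lambda$ hops. At least half of them satisfy the same alternative. Take this half and $X$, in the appropriate order; note that $|X|=\beta^{i-1}\ge\gamma M_i$.
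- *Stop in line 4.* The offending run has at most $\beta^i\le M_i$ walks. Take $\lambda=2\rho_i$, and let $A$ and $B$ be its unused starts and ends, which number at least $\delta\beta^i$ each.

In (3), $Z$ cannot be empty. Hence $M_i\ge K$, because a run with fewer than $K$ walks has an empty blocker. Since $M_1\le16\beta^2<K$, we have $i\ge2$. So each of $A$ and $B$ lies in one of the random samples $U_{i-1}$, $U_i$.

It remains to pass from the samples to all terminals, by a union bound over separators as in [26]. Fix $i$ with $M_i\ge K$. Fix also $\lambda$ and $Z$ with $|Z|\le RM_i/K$ and $|E_{Z,\lambda}|<(\gamma\nu/6)^2$. Call $a$ *heavy* if its row $\{b:(a,b)\in E_{Z,\lambda}\}$ has at least $\gamma\nu/6$ elements.

The set of heavy terminals, and the row of each non-heavy terminal, have fewer than $\gamma\nu/6$ elements. Both sampling rates are at most $M_i/\nu$. By Chernoff's bound, a given one of these sets contains $\gamma M_i$ members of a given sample with probability at most $2^{-\gamma M_i}$. If none does, (3) is impossible: $A$ would contain a non-heavy terminal, whose row would contain $B$.

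There are at most $(N+1)^{RM_i/K}\le2^{\gamma M_i/2}$ choices of $Z$, and $\gamma M_i\ge\gamma K\ge C\log N$. So w.h.p. (3) forces $|E_{Z,\lambda}|\ge(\gamma\nu/6)^2$. Deleting $Z$ lowers $\Phi$ by at least this amount. ∎

### 7) Proof of Corollary 1

Repeat the proof of Theorem 1 with $T=\lceil4\varphi^{-1}\log N\rceil$, and replace the decoding argument as follows. We claim that $|Z|\ge\varphi g'/4$; we may assume $g'>0$.

No group contains more than $g'$ of the $2g'$ surviving ends. So the order can be cut into a later set $A$ and an earlier set $B$, each of size at least $g'/2$. Let $\mathcal S_t$ be the set reachable from $A$ within $t$ hops in $\mathcal G-Z$. For $t\le T$, it contains $A$ and misses $B$.

If $|Z|<\varphi g'/4$, then

$$|\mathcal S_{t+1}|-|\mathcal S_t|\ge\tfrac\varphi2\min\{|\mathcal S_t|,N-|\mathcal S_t|\}.$$

The ratio $|\mathcal S_t|/(N-|\mathcal S_t|)\in(1/N,N)$ then grows by a factor at least $1+\varphi/2$ at each of $T$ hops, which is impossible. This proves the claim. Hence $|Z|\ge\varphi g/9$, and the bound on $h^\star$ follows as before.

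For the aggregate, add the pairs $\{i,\lfloor i/2\rfloor\}$, $i\ge2$, to $\mathcal P$. They form a binary tree. In $O(\log N)$ exchanges along it, the agents sum and distribute the integer vectors $A_j(\hat x_j^k-\hat x_j^{k-1})/\Delta_k$. Every agent then knows $\sum_jA_j\hat x_j^k$ exactly, and Lemma 1 applies. ∎
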